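# Edge fluctuations and entropy expansion for products of conjugate random quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the image of a Bell state under the product of a Haar random quantum channel and its conjugate, when the input, output and environment dimensions are all proportional to $n$. Collins and Nechita showed that this matrix has one large eigenvalue and a Marchenko–Pastur bulk, and found its entropy up to $o(1)$. We prove that the eigenvalues immediately following the largest one have GOE Tracy–Widom fluctuations around an explicitly shifted edge. The largest eigenvalue, once rescaled, converges almost surely, and it has Gaussian fluctuations around its mean. We also compute the von Neumann entropy up to $O(n^{-3/2+\varepsilon})$. The proofs use a graphical calculus whose boxes are resolvents.

## 1. Introduction

A Haar-distributed isometry $V:\mathbb C^d\to\mathbb C^n\otimes\mathbb C^k$ defines a *random quantum channel* $\Phi(X)=\operatorname{Tr}_k(VXV^*)$. Hayden and Winter [13] considered the density matrix
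$$Z=[\Phi\otimes\overline\Phi](E_d)\in\mathcal M_{n^2}(\mathbb C),$$
where $E_d$ is the Bell state. It has an unusually large eigenvalue. This mechanism is behind their counterexamples, and behind the counterexample of Hastings [12] to the additivity of the minimum output entropy.

We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $Z$ and $\operatorname{Ent}(Z)=-\sum_i\lambda_i\log\lambda_i$ for its *von Neumann entropy*. Throughout the paper,
$$n\to\infty,\qquad k/n\to c\in(0,\infty),\qquad d/n\to b\in(0,\infty).\tag{1}$$
Our starting point is the following theorem.

**Theorem 1.1** (Collins and Nechita [7]). *Assume (1) with $d=n$. Then $cn\lambda_1\to1$ in probability. Almost surely, the empirical distribution of $(c^2n^2\lambda_i)_{i\ge2}$ tends to the Marchenko–Pastur law of parameter $c^2$, and*
$$\operatorname{Ent}(Z)=2\log\min(n,k)-\tfrac12\min(c,1/c)^2+o(1).$$

The eigenvalue statements were extended to all $b$ in [8]. They do not locate $\lambda_2$, and their proof does not give almost sure convergence for $\lambda_1$; see [8, Remark 3.5]. Our main result sharpens each of the three conclusions. Put
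$$t=\frac d{nk},\qquad \kappa=\frac1n+\frac1k,\qquad q=\frac{\min(n,k)}{\max(n,k)},\qquad \Lambda=\kappa^2\Big(1+\frac2d-t\Big).$$

**Theorem 1.2.** *Assume (1), and let $\varepsilon>0$.*

**(i)** *Almost surely, $\lambda_1=t+n^{-2}+k^{-2}+O(n^{-5/2})$. Moreover,*
$$\frac{nk\,(\lambda_1-\mathbb E\lambda_1)}{\sqrt{2(n^{-2}+k^{-2})}}$$
*converges in distribution to a standard Gaussian variable.*

**(ii)** *For every fixed $l$, the vector*
$$\big(nk\,\kappa^{-4/3}(\lambda_{i+1}-\Lambda)\big)_{1\le i\le l}$$
*converges in distribution to the joint Tracy–Widom law of the $l$ largest GOE eigenvalues. Almost surely, $\lambda_2\le\Lambda+n^{-10/3+\varepsilon}$ for large $n$, and $c^2n^2\lambda_2\to(1+c)^2$.*

**(iii)** *Almost surely,*
$$\operatorname{Ent}(Z)=(1-t)\Big(2\log\min(n,k)-\frac{q^2}2\Big)-t\log t-(1-t)\log(1-t)-\frac1d\Big(q-\frac{q^3}3\Big)+O(n^{-3/2+\varepsilon}).$$

Thus $\lambda_1$ is the only eigenvalue above the bulk. The relative correction $2/d-t$ in $\Lambda$ is in general of order $n^{-1}$, while the relative fluctuations have order $n^{-4/3}$, so it cannot be omitted. Collins and Nechita noticed that the moments of $Z$ resemble those of an orthogonal matrix model, although $V$ is complex. Part (ii) confirms this at the level of individual eigenvalues.

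The Bell output is well understood when $k$ is fixed [3, 6, 20]. In all regimes, $Z$ comes from the realignment of a random projection, and the global law for realigned Wishart matrices was found in [1]. Estimating $\lambda_2$ amounts to estimating the second singular value of a completely positive map. First-order bounds for such singular values appear in work on quantum expanders [10, 11, 18, 23]. We know of no earlier fluctuation result for $\lambda_2$ in the regime (1).

We compare resolvents along an interpolation with a Gaussian model, in the manner of Erdős, Yau and Yin [9]. Several other ideas are borrowed. Moving the edge to absorb a fourth cumulant comes from Lee and Schnelli [19]; see also [15]. Obtaining a priori bounds from the comparison itself comes from Knowles and Yin [17]. The cancellation in Lemma 4.3 is familiar from sparse matrices [14, 19], and our use of concentration on a good set follows [2]. The new difficulty is that the realigned matrix has about $n^4$ entries but only about $n^3$ degrees of freedom. In place of entrywise estimates, we regard its singular vectors as Hermitian matrices and show that, near the edge, these matrices have well-spread spectra.

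Section 2 introduces the interpolation and recalls what is needed about concentration and Wishart matrices. Section 3 contains the estimates on singular vectors, and Section 4 develops the graphical calculus. Theorem 1.2 is proved in Section 5.

## 2. Realignment, concentration and Wishart matrices

We write $\operatorname{Tr}$ and $\operatorname{tr}$ for the usual and the normalized trace, $\|\cdot\|$ for the operator norm, and $\|A\|_p=(\operatorname{tr}|A|^p)^{1/p}$. A unit matrix is one with $\|A\|_{\rm HS}=1$.

An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-K})$ for every $K$. We write $A\prec B$ if $|A|\le n^\varepsilon B$ w.h.p. for every $\varepsilon>0$. We also fix a small $\gamma>0$, and write $A\preceq B$ if $|A|\le n^{C\gamma}B$ w.h.p., with $C$ independent of $\gamma$. All estimates are uniform in the time and spectral parameters. The variables we integrate have polynomially bounded moments, so exceptional events add only $O(n^{-K})$ to expectations; we omit these terms. Almost sure statements follow from w.h.p. statements by the Borel–Cantelli lemma.

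### 2.1. The interpolating model

Let $D=nk$ and $P=VV^*$. Let $\mathcal H_n$ be the Euclidean space of Hermitian $n\times n$ matrices. The *realignment* of $X\in\mathcal H_D$ is the real linear map
$$R(X):\mathcal H_k\to\mathcal H_n,\qquad \langle u,R(X)v\rangle=\operatorname{Tr}(X\,u\otimes v).$$
The map $R$ is a bijective Hilbert–Schmidt isometry. The image of the Bell vector under $V\otimes\overline V$ is $P/\sqrt d\in\mathcal M_n\otimes\mathcal M_k$. Hence $Z$ has the same eigenvalues as $d^{-1}R(P)R(P)^T$.

Let $\Gamma\in\mathcal H_D$ be an independent GUE matrix, normalized so that $R(\Gamma)$ has independent real $\mathcal N(0,1/D)$ entries. With $\theta=\sqrt{d/(1-t)}$, define for $0\le s\le1$
$$X_s=\frac\theta{\sqrt D}\,\mathrm I+\sqrt s\,\frac{P-t}{\sqrt{t(1-t)}}+\sqrt{1-s}\,\Gamma,\qquad M=R(X_s)=\theta\,\Omega_1\Omega_2^T+N.$$
Here $\Omega_1=\mathrm I_n/\sqrt n$ and $\Omega_2=\mathrm I_k/\sqrt k$. If $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $M$, then
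$$\lambda_i=(1-t)\sigma_i^2/D\qquad\text{at time }s=1.\tag2$$

On $\mathcal H_n\oplus\mathcal H_k$ and its complexification, set
$$H=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\quad G(z)=(H-z)^{-1},\quad m_j=\frac{\operatorname{Tr}G_{jj}}D,\quad Y(z)=\operatorname{Im}\operatorname{Tr}G(z).$$
Spectral parameters are written $z=E+iy$, and range over a fixed bounded part of the upper half-plane. The function $yY$ increases with $y$, the function $Y/y$ decreases, and
$$|G^2|=\operatorname{Im}G/y,\qquad m_1-m_2=(k^2-n^2)/(Dz).\tag3$$

### 2.2. Concentration

**Lemma 2.1.** *There is an event $\mathcal G$ of high probability with the following property. If $\mathbb P(H\in\mathcal A)\ge1/2$, then, for the operator norm distance,*
$$\mathbb P\big(\mathcal G\cap\{\operatorname{dist}(H,\mathcal A)>r\}\big)\le Ce^{-n^2r^2/C}.$$
*Moreover, $\|N\|\le C_0$ w.h.p., for a large constant $C_0$.*

*Proof.* Let $\mathcal G$ be the event that $|\langle x\otimes x',Ve\rangle|^2\le C/n$ for all unit vectors $x,x',e$. For fixed vectors this quantity has law $\mathrm{Beta}(1,D-1)$. A union bound over nets of size $e^{O(n)}$ shows that $\mathcal G$ holds w.h.p. if $C$ is large.

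On $\mathcal G$, diagonalizing unit Hermitian matrices $u,v$ gives $\|(u\otimes v)V\|_{\rm HS}^2\le C/n$. Thus, for $V,V'\in\mathcal G$,
$$|\operatorname{Tr}((VV^*-V'V'^*)\,u\otimes v)|\le Cn^{-1/2}\|V-V'\|_{\rm HS}.$$
Since $t\asymp1/n$, the map $(V,\Gamma)\mapsto H$ is $C$-Lipschitz on $\mathcal G$, from the Hilbert–Schmidt norm to the operator norm.

Haar measure on $\mathcal U(D)$ has logarithmic Sobolev constant at most $6/D$ [21, Theorem 15]. By tensorization, $(V,\Gamma)$ lies within distance $r$ of any given set of probability at least $1/4$, except with probability $Ce^{-Dr^2/C}$. Apply this to $\mathcal G\cap\{H\in\mathcal A\}$.

For fixed unit $u,v$ we have $\mathbb E\langle u,Nv\rangle^2=O(n^{-2})$. The first assertion with a large constant $r$, and nets of size $e^{O(n^2)}$, now bound $\|N\|$. ∎

Consequently, w.h.p. all eigenvalues of $H$ lie in $[-C_0,C_0]$, except two at $\pm\theta+O(1)$. Let $\Pi$ be the spectral projection on $[-C_0,C_0]$. Applying $\Pi$ to $\theta\Omega_1=H\Omega_2-N\Omega_2$, and arguing likewise for $\Omega_2$, we obtain w.h.p.
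$$\|\Pi\Omega_j\|_{\rm HS}\le Cn^{-1/2},\qquad Y(z)\ge n^2y/C.\tag4$$

### 2.3. Review of the Gaussian case

Let $e_\pm=|k\pm n|/\sqrt D$. Let $\mathfrak m_1,\mathfrak m_2$ be the solutions in the upper half-plane of the Marchenko–Pastur equations
$$\mathfrak m_1(z+\mathfrak m_2)=-n/k,\qquad\mathfrak m_2(z+\mathfrak m_1)=-k/n.$$
They satisfy the second identity in (3), and
$$z+\mathfrak m_1+\mathfrak m_2=z^{-1}\sqrt{(z^2-e_+^2)(z^2-e_-^2)}.\tag5$$
They are $\frac12$-Hölder for $E\ge1$ and real on $[e_+,\infty)$. At $e_+$ they equal $-\sqrt{n/k}$ and $-\sqrt{k/n}$.

**Lemma 2.2.** *At time $s=0$:*

(a) $\operatorname{Tr}G-D(\mathfrak m_1+\mathfrak m_2)\prec1/y$ *for $E\ge1$ and $y\ge n^{-3/2}$;*

(b) $\sigma_2-e_+\prec n^{-4/3}$;

(c) *the variables $\kappa^{-4/3}(\sigma_{i+1}^2-e_+^2)$, $1\le i\le l$, converge to the joint GOE Tracy–Widom law.*

*Proof.* For the centered matrix $R(\Gamma)$, statement (a) is [4, Theorem 2.4]. With $\sigma_i$ in place of $\sigma_{i+1}$, (b) is [4, Theorem 2.10] and (c) is [24, Theorem 1], which extends [16]. Adding $\theta\Omega_1\Omega_2^T$ changes $\operatorname{Tr}G$ by $O(1/y)$, so (a) holds for $M$.

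After a rotation that aligns its first row with a basis vector, $M$ takes the form $\left(\begin{smallmatrix}r&0\\a&W\end{smallmatrix}\right)$. Here $r\asymp\sqrt n$ w.h.p., and $a,W$ have independent $\mathcal N(0,1/D)$ entries. Interlacing gives $\sigma_{i+1}(M)\le\sigma_i(W)$.

Compress $M$ to the first coordinates and the top $i$ singular directions of $W$. The compression $a'$ of $a$ satisfies $|a'|\prec1/n$. Inverting the resulting triangular matrix gives $\sigma_{i+1}(M)\ge\sigma_i(W)/(1+|a'|/r)$. Hence $\sigma_{i+1}(M)-\sigma_i(W)\prec n^{-3/2}$, and the cited results for $W$ give (b) and (c). ∎

## 3. Singular vectors as Hermitian matrices

Let $w_\alpha=(u_\alpha,v_\alpha)$ be a real orthonormal eigenbasis of $H$, with eigenvalues $\mu_\alpha$. For a function $T=\sum_\alpha\tau_\alpha w_\alpha w_\alpha^T$ of $H$, define the partial traces
$$S_1(T)=\sum_\alpha\tau_\alpha u_\alpha^2\in\mathcal M_n,\qquad S_2(T)=\sum_\alpha\tau_\alpha v_\alpha^2\in\mathcal M_k.$$
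The symbol $S$ stands for either of them, and we give the proofs for $S_1$. Note that $\operatorname{Tr}S_j(T)=\operatorname{Tr}T_{jj}$, that $S_1(1)=n\mathrm I$, and that $\|S(T)\|_2\le2\|S(|T|)\|_2$.

**Definition 3.1.** Put $y_0=n^{-4/3-\gamma}$. A point $z=E+iy$ is *admissible* at time $s$ if one of the following holds:

- (E) $y\ge y_0$, and $Y(E+ir)\le n^{2+4\gamma}\sqrt r$ w.h.p. for all $r\ge y$;
- (B) $y\ge n^{-1/2}$, and $Y(E+ir)\le n^{2+4\gamma}$ w.h.p. for all $r\ge y$.

Condition (E) will be verified at the edge and (B) in the bulk. Points above an admissible point are admissible.

**Lemma 3.2.** *At an admissible point,*
$$\|S(\operatorname{Im}G)\|_2\preceq Y/n,\qquad\|S(\operatorname{Im}G)\|\preceq n^{-3/4}Y,\qquad\|S(|G|)\|\preceq n.$$

*Proof.* We first show that, for $j\ge1$ and $\sqrt{j/n}\le r\le C$, w.h.p.
$$\langle w,\operatorname{Im}G(E+ir)\,w\rangle\le Cn^{-2}Y(E+ir)\quad\text{for all unit }w\in\mathcal M_n\text{ of rank at most }j.\tag6$$

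Fix $w$ and put $U_w=\langle w,\operatorname{Im}G\,w\rangle/(n^{-2}Y+r)$. The law of $X_s$ is invariant under conjugation by $\mathcal U(n)\otimes1$. By Schur's lemma, the average of the numerator over the conjugates of $w$ is at most
$$\frac Y{n^2-1}+\frac{|\langle\Omega_1,w\rangle|^2}r\le\frac Y{n^2-1}+r.$$
Hence $\mathbb EU_w\le2$.

If $\|H-H'\|\le Kr$, the resolvent identity shows that $\langle w,\operatorname{Im}G\,w\rangle=r\|Gw\|_{\rm HS}^2$ and $Y$ change by a factor at most $(1+K)^2$. By Lemma 2.1,
$$\mathbb P\big(\mathcal G\cap\{U_w>4(1+K)^4\}\big)\le Ce^{-K^2nj/C}.$$
The unit matrices of rank at most $j$ have a $\frac14$-net of size $e^{O(nj)}$, built from their singular value decompositions [5, Lemma 3.1]. A difference of two of them is a sum of two orthogonal matrices of rank at most $j$. So the supremum of $\|Gw\|_{\rm HS}$ is at most twice its maximum on the net. Taking $K$ large and using (4) proves (6).

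Let $r_0=n^{-1/2}$. Summing (6) over the matrices $w=xe_i^*$, $1\le i\le n$, gives
$$\|S(\operatorname{Im}G(E+ir))\|\le CY(E+ir)/n\qquad(r\ge r_0).\tag7$$
This proves the first two claims when $y\ge r_0$.

Suppose that $y<r_0$, so that (E) holds. If $|\mu_\alpha-E|\le r_0$, apply (6) with $r=\sqrt{j/n}$. Since $|\langle w,u_\alpha\rangle|^2\le2r\langle w,\operatorname{Im}G\,w\rangle$, the $j$ largest eigenvalues of $u_\alpha^2$ have sum $\preceq(j/n)^{3/4}$. The $j$th one is therefore $\preceq j^{-1/4}n^{-3/4}$, and
$$\|u_\alpha^2\|\preceq n^{-3/4},\qquad\|u_\alpha^2\|_2\preceq n^{-1}.$$
This controls the contribution of these indices. For the other indices, the eigenvalue of $\operatorname{Im}G(z)$ is at most $2y/r_0$ times that of $\operatorname{Im}G(E+ir_0)$. By (7) and the monotonicity of $Y/y$, they contribute at most $CY(z)/n$ in operator norm.

For the last claim, use $|G(z)|\le C\int_y^\infty\operatorname{Im}G(E+ir)\,dr/r$. The norm of $S(\operatorname{Im}G(E+ir))$ is $\preceq n^{5/4}\sqrt r\le n$ for $r\le r_0$. It is $\preceq n$ for $r_0\le r\le1$ by (7), and at most $Cn/r$ for $r\ge1$. ∎

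**Lemma 3.3.** *Let $z$ be admissible, and put $\rho=\max(y,1/n)$ and $z'=E+i\rho$. Then*
$$\|S(G(z))-S(G(z'))\|_2\preceq\sqrt n,\qquad\sup_{\|H'-H\|\le n^{-1+\gamma}}\|S(G(z'))-S(G'(z'))\|_2\preceq\sqrt n,$$
*where $G'$ is the resolvent of $H'$. Moreover, $m_j(z)-\mathbb Em_j(z')\preceq n^{-1/2}$.*

*Proof.* The first bound is trivial unless $y<1/n$. In that case, (3) and Lemma 3.2 bound its left side by $n^{C\gamma-1}\int_y^{1/n}Y(E+ir)\,dr/r\preceq\sqrt n$.

Let $B\in\mathcal M_n$ act on the first summand by left multiplication, so that $\operatorname{Tr}(BS(G))=\operatorname{Tr}(BG)$. Put $r=n^{-1+\gamma}$. Write $G-G'=G(H'-H)G'$, and split $B$ into two square roots by its polar decomposition. The Cauchy–Schwarz inequality gives, at $z'$,
$$|\operatorname{Tr}B(G-G')|\le\frac r\rho\Big(1+\frac r\rho\Big)\|B\|_{\rm HS}\,\|S(\operatorname{Im}G)\|_{\rm HS}.$$
The supremum is thus $\preceq Y(z')/(n^2\rho)\preceq\sqrt n$.

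Taking traces and applying Lemma 2.1, the real and imaginary parts of $m_j(z')$ are within $n^{-1/2+C\gamma}$ of their medians w.h.p. The last claim follows. ∎

## 4. A graphical calculus for resolvents

### 4.1. Integration by parts for a Haar projection

Let $\nabla$ be the gradient on $\mathcal H_D$, regarded as a matrix of commuting derivatives. Unitary invariance gives $\mathbb E[P,\nabla\psi(P)]=0$ for smooth scalar $\psi$. Take $\psi=P_{jl}\varphi$, and sum the $(i,j)$ entry of this identity over $j$. The result is the Schwinger–Dyson equation
$$\mathbb E[(P-t)\varphi(P)]=D^{-1}\,\mathbb E[(1-P)\,\nabla\varphi(P)\,P].\tag8$$

Let $\Xi$ be a smooth $\mathcal M_D$-valued function of $X_s$, and put
$$\delta=D^{-1}\sqrt{s/(t(1-t))}\;\nabla .$$
The scalar factor is $O(\sqrt s\,n^{-3/2})$. A *monomial* is $t^iD^{-2j}$ times a product of normalized traces of words in $P$, $\delta$ and $\Xi$, in which $\Xi$ occurs once in total. The entries of $\delta$ act only on $\Xi$. The *weight* of the monomial is
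$$2i+8j+\#\{\text{letters other than }P\}+2\,\#\{\text{traces containing }P\}.$$

**Lemma 4.1.** *We have*
$$\mathbb E\operatorname{tr}((P-t)\Xi)=\mathbb E\big[t(1-t)\operatorname{tr}(\delta\Xi)+t\operatorname{tr}(\delta^2\Xi)+t\operatorname{tr}(\delta^3\Xi)\big]+\mathbb E\mathcal R.$$
*Here $\mathcal R$ is a fixed finite linear combination of monomials, each with between one and five letters $\delta$. Each of them is of one of three kinds:*

- *it has weight at least $8$;*
- *it has weight $7$ and contains no $P$;*
- *it has weight $4$, $5$ or $6$, contains no $P$, and has a factor $t$ and at least two nonempty traces.*

*Proof.* Inside an expectation, (8) allows us to replace a factor $\operatorname{tr}(PW)$ by
$$t\operatorname{tr}W+\operatorname{tr}((1-P)\delta PW)+\sum_{W=W_1PW_2}\operatorname{tr}(PW_1)\operatorname{tr}((1-P)W_2).\tag9$$
In addition, each $P$ in another trace $\operatorname{tr}(PW')$ gives a term in which the two traces merge into $D^{-2}\operatorname{tr}((1-P)W'PW)$.

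Every monomial produced has either a larger weight, or the same weight and fewer letters $P$. After finitely many steps, $P$ has therefore been removed from all monomials of weight at most $7$. The rules never make two letters $P$ adjacent, so each trace retains a letter other than $P$. The last $P$ can disappear only by leaving a factor $t$.

The first step gives $\operatorname{tr}(P\Xi\delta)-\operatorname{tr}(P\delta P\Xi)$. A single trace of weight at most $6$ can arise only from the first two terms of (9). Through them, $\operatorname{tr}(P\Xi\delta)$ yields $t\operatorname{tr}(\delta^j\Xi)$ for $j=1,2,3$, and $-\operatorname{tr}(P\delta P\Xi)$ yields $-t^2\operatorname{tr}(\delta\Xi)$. All other single traces have weight at least $7$. ∎

### 4.2. Diagrams

A *box* is a function $T=\sum\tau_\alpha w_\alpha w_\alpha^T$ of $H$. It has two *legs*, each of color $1$ or $2$. A *diagram* is a finite set of boxes whose legs are arranged in monochromatic cyclic words, called *loops*.

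To evaluate a diagram, give each box an index $\alpha$, and write $u_\alpha$ on its legs of color $1$ and $v_\alpha$ on those of color $2$. Multiply the normalized traces of the loops, and sum over the indices with coefficients $\prod\tau_\alpha$. We also allow *$P$-loops*. These are words in $P$ and in legs $u\otimes1$, $1\otimes v$, containing at least one $P$ and evaluated with $d^{-1}\operatorname{Tr}$.

Our diagrams have a bounded number of boxes, of the three types
$$\mathsf G=\frac Gn,\qquad\mathsf L=\frac{G^2}{nY},\qquad\mathsf K=n^2y\,\mathsf L,$$
or their complex conjugates. They are evaluated at admissible points with a common imaginary part $y$. There is at most one box $\mathsf K$, called the *root*.

Put $\beta=\max(n^{-2}y^{-1},n^{-1})$, so that $\beta\le n^{-1/2}$. Set $\beta_T=1$ for the root and $\beta_T=\beta$ for the other boxes. By (3) and (4), w.h.p.
$$\|T\|\le n\beta_T,\qquad\langle\Omega_j,|T|\Omega_j\rangle\le C\beta_T,\qquad\|T\Omega_j\|_{\rm HS}\le C\sqrt n\,\beta_T.\tag{10}$$

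**Lemma 4.2.** *Let $\mathcal D$ be such a diagram.*

(a) *In all cases, $\mathcal D\preceq n^{1/4}$.*

(b) *If $\mathcal D$ has no $P$-loop, and $l\ge0$ of its loops have a single leg, then $\mathcal D\preceq n^{-l/2}$.*

(c) *If $\mathcal D$ has no $P$-loop, and contains a box $\mathsf L$, or a box $\mathsf G$ whose legs lie in different loops, then $\mathcal D\preceq\beta$.*

*Proof.* Write each box as $T=\mathbb E_g[\xi\xi'^T]$, where
$$\xi=\sum_\alpha|\tau_\alpha|^{1/2}g_\alpha w_\alpha,\qquad\xi'=\sum_\alpha\tau_\alpha|\tau_\alpha|^{-1/2}g_\alpha w_\alpha.$$
The $g_\alpha$ are standard real Gaussian variables, chosen independently for each box. Each leg now carries a Gaussian matrix.

For Hermitian $A_\alpha$ and $p\ge2$, the noncommutative Khintchine inequality [22, Section 9.8] states that
$$\mathbb E_g\Big\|\sum g_\alpha A_\alpha\Big\|_p\le C\sqrt p\,\Big\|\sum A_\alpha^2\Big\|_{p/2}^{1/2}.$$
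Higher moments of a Gaussian norm are comparable to the first. Apply this to real and imaginary parts, with $p=4$ and $p\asymp\log n$. Lemma 3.2 gives the following bounds for a leg $\xi$, in every fixed moment with respect to $g$:

| Box | $\Vert\xi\Vert$ | $\Vert\xi\Vert_4$ |
|---|---|---|
| $\mathsf G$ | $\preceq1$ | $\preceq1$ |
| $\mathsf L$ | $\preceq1$ | $\preceq\sqrt\beta$ |
| $\mathsf K$ | $\preceq n^{1/8}$ | $\preceq1$ |

Also $\operatorname{tr}\xi=O(n^{-1/2})$ in every moment, by (10).

Operator norms give (a). For (b), use Hölder's inequality, with the $4$-norm on the legs of the root. Using the $4$-norm also on one box $\mathsf L$ gives the first case of (c).

In the second case, leave the box $\mathsf G$ unrandomized. If $A$ and $B$ are the products of the other legs in its two loops, these loops contribute at most $Cn^{-1}\|\mathsf G\|\,\|A\|_2\|B\|_2$. We conclude by Hölder's inequality and (10). ∎

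We next describe the observables. Let $\nu_j$ be finitely many positive measures of mass at most one, carried by admissible points of height $y$, and put $\mathcal Y_j=\int Y\,d\nu_j$. For a smooth function $\phi$ with polynomially bounded derivatives, set
$$F=\phi(\mathcal Y),\qquad\Theta=\sum_{l=1}^{20}\sum_{j_1,\dots,j_l}|\partial_{j_1}\cdots\partial_{j_l}\phi(\mathcal Y)|\,\mathcal Y_{j_1}\cdots\mathcal Y_{j_l}.$$
We also allow the linear observable $F=\operatorname{Tr}G(z)$, with $\Theta=Y(z)$. A *rooted term* is an expression
$$\partial_{j_1}\cdots\partial_{j_l}\phi(\mathcal Y)\int\mathcal D\prod_{i=1}^lY(z_i)\,\nu_{j_i}(dz_i),$$
where $\mathcal D$ has its root at $z_1$, one box $\mathsf L$ at each other $z_i$, and otherwise only boxes $\mathsf G$. If $\mathcal D\preceq a$, the expectation of the term is $\preceq a\,\mathbb E\Theta$. An *unrooted term* is a diagram made of boxes $\mathsf G$.

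The factors $Y(z_i)$ cancel the denominators of $\mathsf K$ and $\mathsf L$. Terms are therefore differentiated by the rules
$$\dot G=-G\dot HG,\qquad\langle w_\alpha,\dot Hw_{\alpha'}\rangle=\operatorname{Tr}\big(\dot X\,(u_\alpha\otimes v_{\alpha'}+u_{\alpha'}\otimes v_\alpha)\big).$$
A derivative either cuts a box in two, one half being a new $\mathsf G$, or falls on $\phi$ and creates a box $\mathsf L$. In both cases it brings a factor $n$ and two new legs, one of each color. Thus each $\delta$ costs $O(\sqrt s\,n^{-1/2})$. A trace without $P$ splits into two monochromatic loops, and a trace with $P$ is $t$ times a $P$-loop. This is the reason for the definition of the weight.

### 4.3. Removal of a box

**Lemma 4.3.** *Consider a term without $P$-loops, and a box $\mathsf G$ in it whose two legs have color $j$. Replace $G$ in this box by the scalar $\langle G\rangle$, the normalized trace of $G_{jj}$. The expectation changes by $\preceq n^{-1/2}\,\mathbb E\Theta$ for a rooted term, and by $\preceq\beta$ for an unrooted term.*

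*Proof.* Take $j=1$. Write $\mathcal T[A]$ for the term with $G_{11}$ replaced by $A$ in the chosen box. We claim that
$$\mathbb E\,\mathcal T[1+(z+m_2)G_{11}]\tag{11}$$
obeys the stated bounds. This suffices. Indeed, $\langle G\rangle$ is itself a one-box diagram, so we may apply the claim to $\mathcal T[G_{11}]\langle G\rangle$ at each of the two boxes. On subtracting, the factors $z+m_2$ cancel and leave $\mathcal T[1]\langle G\rangle-\mathcal T[G_{11}]$.

To prove the claim, use $1+zG_{11}=MG_{21}$. The part $\theta\Omega_1\Omega_2^T$ of $M$ puts a bounded multiple of $\mathrm I_n$ on one leg and $\mathsf G_{12}\Omega_2$ on the other. The latter matrix has $2$-norm $O(\beta)$ by (10). Hölder's inequality, as in Lemma 4.2, bounds the resulting diagram by $n^{C\gamma}\beta$.

The rest is $k\operatorname{tr}((X_s-\theta D^{-1/2})\Xi)$. Here $\Xi$ is obtained by opening a loop at the first leg of the chosen box and giving that leg color $2$. Apply Lemma 4.1 to $P$ and Gaussian integration by parts to $\Gamma$. The two leading contributions add up to $n^{-1}\mathbb E\operatorname{tr}(\nabla\Xi)$.

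In this expression, the derivative may cut the chosen box so that both legs of color $2$ belong to the same half. This gives exactly $-m_2\mathcal T[G_{11}]$. In every other case there is a box $\mathsf G$ with legs of different colors, and Lemma 4.2(c) applies.

Each remaining monomial, of weight $p$, gives terms with coefficient $O(n^{2-p/2})$.

- For $p=4$, the monomial is $t\operatorname{tr}\delta\operatorname{tr}\Xi$. Its diagrams have three one-leg loops, and are $\preceq n^{-3/2}$.
- For $p\ge6$, Lemma 4.2(a) and (b) give a total factor $\preceq n^{-1}$.
- For $p=5$, Lemma 4.2(b) gives a total factor $\preceq n^{-1/2}$, which suffices for rooted terms. The new loops of color $2$ contain three legs in all, so some box has exactly one leg in them. In an unrooted term this box is a $\mathsf G$, and Lemma 4.2(c) applies. ∎

**Corollary 4.4.** *At an admissible point, $\|S(\mathsf G)-\operatorname{tr}S(\mathsf G)\|_2\preceq n^{-1/2}$.*

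*Proof.* At the point $z'$ of Lemma 3.3 we have $\beta=1/n$. Removing one box from $\operatorname{tr}(S(\mathsf G)S(\mathsf G)^*)$ gives $\mathbb E\|S(\mathsf G)-\operatorname{tr}S(\mathsf G)\|_2^2\preceq1/n$. The desired bound thus holds at $z'$ with probability at least $1/2$. By Lemmas 2.1 and 3.3, it holds w.h.p. at both $z'$ and $z$. ∎

### 4.4. Planar expansion

**Proposition 4.5.** *Put $\mathcal M(z)=\frac{2sD}d\,\partial_z(m_1m_2)^2$. For $0<s<1$, and spectral parameters that are fixed and admissible at time $s$,*
$$\frac d{ds}\mathbb EF-\mathbb E\sum_j\partial_j\phi(\mathcal Y)\int\operatorname{Im}\mathcal M\,d\nu_j\ \preceq\ \frac{\mathbb E\Theta}{n^{3/2}y}.$$
*For $F=\operatorname{Tr}G(z)$, the same bound holds with main term $\mathbb E\mathcal M(z)$.*

*Proof.* Gaussian integration by parts gives
$$\frac d{ds}\mathbb EF=\frac{D^2}{2s}\,\mathbb E\big[\operatorname{tr}((P-t)\delta)F-t(1-t)\operatorname{tr}(\delta^2)F\big].$$
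Apply Lemma 4.1 with $\Xi=\delta F$. Its first term cancels the second term above. We turn the first box $\mathsf L$ into the root, at the cost of a factor $(n^2y)^{-1}$. A monomial of weight $p$ then gives rooted terms with coefficient $O(n^{2-p/2}/y)$. Hence a diagram is negligible if it is $\preceq n^{(p-7)/2}$. Lemma 4.2(a) and (b) settle all $p\ge7$.

*Products of traces.* For $p=4$ there are four one-leg loops, and for $p=5$ there are at least two, so Lemma 4.2(b) suffices.

Let $p=6$. By Lemma 4.2(c), we may assume that there is no box $\mathsf L$. All derivatives then fall on the same $\operatorname{Tr}G$, and the boxes join them in one closed chain. This chain passes between different traces at least twice. One of these passages is a box $\mathsf G$, so Lemma 4.2(c) applies again.

*The monomial $t\operatorname{tr}\delta^3$.* There are three boxes, and two loops with three legs each. We need the bound $n^{-1}$. The number of boxes with legs of both colors is three or one.

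If it is three, represent the root by Gaussian legs $\xi,\xi'$. For the other two boxes put $\widehat T=\sum\tau_\alpha u_\alpha\otimes v_\alpha$. Depending on the orientation of the loops, the diagram is the $g$-expectation of
$$\operatorname{tr}\big((\xi\otimes\xi')\widehat T\widehat T'\big)\quad\text{or}\quad\operatorname{tr}\big((\xi\otimes1)\widehat T(1\otimes\xi')\widehat T'\big).$$
We have $\|\widehat T\|_{\rm HS}\le\|T\|_{\rm HS}\preceq n^{1/3}$, because $\|\mathsf G\|_{\rm HS}^2=Y/(n^2y)$ and $\|\mathsf L\|_{\rm HS}\le1/(ny)$. The diagram is therefore $\preceq n^{1/4}n^{2/3}/D=O(n^{-13/12})$.

If it is one, the diagram equals $D^{-1}S_1(T')^T\,T\,S_2(T'')$, where the partial traces are regarded as vectors. Split each of them into its scalar and traceless parts. By (10), the diagram is at most $C\beta_T\,\ell(T')\ell(T'')$, where
$$\ell(T)=\|S(T)-\operatorname{tr}S(T)\|_2+n^{-1/2}|\operatorname{tr}S(T)|.$$
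By Lemma 3.2 and Corollary 4.4, the root contributes $\preceq1$ to this product, and each other box contributes $\preceq n^{-1/2}$.

*The monomial $t\operatorname{tr}\delta^4$.* We need the bound $n^{-1/2}$. The number of two-colored boxes is even. By Lemma 4.2(c), we may thus assume that there are none, and that there is no box $\mathsf L$. Each loop then contains two boxes, at least one of which is a $\mathsf G$.

If the two boxes of a loop cross, remove a box $\mathsf G$ from it by Lemma 4.3. For an orthonormal basis $(e_i)$ of $\mathcal H_n$ we have $n^{-1}\sum_i\operatorname{tr}(e_iue_iu)=(\operatorname{tr}u)^2$. The removal therefore creates two one-leg loops, and the result is negligible.

Of the $24$ orders in which the four derivatives can enter $\operatorname{Tr}G$, exactly the eight dihedral ones give no crossing. Their contribution to $\operatorname{tr}(\nabla^4)\operatorname{Tr}G$ is
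$$8\operatorname{tr}\big(S_1(G^2)S_1(G)\big)\operatorname{tr}\big(S_2(G)^2\big)+8\operatorname{tr}\big(S_1(G)^2\big)\operatorname{tr}\big(S_2(G^2)S_2(G)\big).$$
Corollary 4.4 lets us replace $S_1(G)$ by $km_1\mathrm I$ and $S_2(G)$ by $nm_2\mathrm I$, with negligible error. The expression becomes $4D^2\partial_z(m_1m_2)^2$. Its coefficient is $s/(2Dd(1-t)^2)$. Since $(1-t)^{-2}=1+O(1/n)$, this gives $\mathcal M$. ∎

Lemma 3.2 gives $m_j\preceq1$ at admissible points, and hence $\mathcal M\preceq Y/(ny)$. In particular,
$$\frac d{ds}\mathbb E\operatorname{Tr}G(z)\preceq\frac{\mathbb EY(z)}{ny}.\tag{12}$$

## 5. Tensor products of conjugate channels

### 5.1. The edge of the spectrum

For $e_+-n^{-4/3+\gamma}\le x\le C_0+1$, let $\mathfrak n_j$ be the real number $\mathfrak m_j(\max(e_+,x-1/n))$. We move the spectral parameter along the path
$$z_s=x+s^2h(x)+iy,\qquad h(x)=-\mathfrak n_1\mathfrak n_2(\mathfrak n_1+\mathfrak n_2)/d.$$
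The function $h$ is continuous and $O(1/n)$. It equals $e_+/d$ for $x\le e_++1/n$.

**Proposition 5.1.** *For $y_0\le y\le1$, each point $z_s$ satisfies (E) at time $s$. If the measures $\nu_j$ are transported along these paths, then*
$$\Big|\frac d{ds}\mathbb EF\Big|\le n^{-1/7}\,\mathbb E\Theta.\tag{13}$$
*Any deterministic bound $Y(z_0)\prec\Psi$ at time $0$ implies $Y(z_s)\prec\Psi$ at time $s$.*

*Proof.* Suppose first that (E) holds at a given height $y$, for all $x$ and $s$. Let $\rho=\max(y,1/n)$. The motion of the spectral parameter adds $2sh\operatorname{Tr}G^2$ to the derivative of $\operatorname{Tr}G$, so (12) remains true along the path. At height $\rho$ its right side is $\preceq n^2\sqrt\rho$. Integrate from time $0$, and use Lemma 2.2(a), Lemma 3.3, (3) and the Hölder continuity of $\mathfrak m_j$. This gives
$$m_j(z_s)-\mathfrak n_j\preceq\sqrt\rho.$$

Put $T_j=\operatorname{Tr}(G^2)_{jj}$, so that $|T_j|\le Y/y$ and
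$$\mathcal M=\frac{4s}d\,m_1m_2(m_2T_1+m_1T_2).$$
By (3) and (4), $|\operatorname{Im}(T_1-T_2)|\le Cn^2y\le C'Y$ w.h.p. Replacing $m_j$ by $\mathfrak n_j$, we find
$$\operatorname{Im}\big(\mathcal M+2sh\operatorname{Tr}G^2\big)\preceq\Big(\frac{\sqrt\rho}{ny}+\frac1n\Big)Y\preceq n^{-1/6}Y.$$
The error in Proposition 4.5 is also $\preceq n^{-1/6}\mathbb E\Theta$. This proves (13) at height $y$, provided $\gamma$ is small.

For $F=Y(z_s)^p$ we have $\Theta\le C_pF$. Gronwall's lemma shows that all moments of $Y(z_s)$ are comparable to those at time $0$. This gives the last assertion at height $y$.

It remains to prove (E). It is trivial for $y\ge n^{-\gamma}$. Suppose that it holds down to height $y$. By Lemma 2.2(a), $Y(z_0)\prec n^{2+2\gamma}\sqrt y$ at time $0$, and we have just shown that this bound passes to time $s$. The same applies at all larger heights. Since $yY$ is increasing, (E) holds down to height $\max(n^{-\gamma}y,y_0)$. We reach $y_0$ in a bounded number of steps. ∎

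*Proof of Theorem 1.2(ii).* We first exclude further outliers. Let $L=n^{-4/3+\varepsilon}$ with $0<\varepsilon\le\gamma/10$. Take $y=n^{-4/3}$ and $x\ge e_++L$. At time $0$, the spectrum is w.h.p. at distance at least $L/2$ from $x$, by Lemma 2.2(b). Thus Lemma 2.2(a) gives
$$yY(x+iy)\le Cy^2L^{-1}Y(x+iL)\prec y^2n^2L^{-1/2}=n^{-\varepsilon/2}.$$
The same bound holds for $yY(z_1)$ at time $1$. An eigenvalue within $y$ of $\operatorname{Re}z_1$ would force $yY(z_1)\ge1/2$. The points $\operatorname{Re}z_1$ cover $[e_+(1+1/d)+L,\,C_0]$, so a union bound over a grid gives
$$\sigma_2\le e_+(1+1/d)+L\qquad\text{w.h.p. at time }1.\tag{14}$$
By (2), this is the claimed upper bound on $\lambda_2$.

Now take $\varepsilon=\gamma/10$ and $\ell=n^{-4/3-\gamma/2}$. For $s\in\{0,1\}$ and $|x-e_+|\le L$, set
$$\mathcal N(x)=\#\{i\ge2:\sigma_i-s^2e_+/d>x\},\qquad\mathcal Y(x)=\frac1\pi\int_x^{e_++2L}Y(x'+s^2e_+/d+iy_0)\,dx'.$$
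An eigenvalue $\mu+s^2e_+/d$ contributes a number in $[0,1]$ to $\mathcal Y(x)$. If $\mu$ is at distance at least $\ell$ from both endpoints, this number differs from $\mathbf 1_{[x,e_++2L]}(\mu)$ by at most
$$C\,\frac{y_0}\ell\,\frac{L^2}{(\mu-e_+)^2+L^2}.$$
The sum of the last fraction over the spectrum is $LY(e_++s^2e_+/d+iL)$. This is $\prec n^{3\varepsilon/2}$ by Lemma 2.2(a) and Proposition 5.1. Using (14) and Lemma 2.2(b) at the upper endpoint, we obtain w.h.p.
$$\mathcal N(x+\ell)-o(1)\le\mathcal Y(x)\le\mathcal N(x-\ell)+o(1),\qquad\mathcal Y(x)\le n^\gamma.$$

Choose smooth functions $\chi_i$ with values in $[0,1]$, equal to $1$ below $i-\frac23$ and to $0$ above $i-\frac13$. For $x_i=e_++O(n^{-4/3})$, take $F=\prod_{i\le l}\chi_i(\mathcal Y(x_i))$. W.h.p., $F$ lies between the indicators of the two events
$$\{\sigma_{i+1}-s^2e_+/d\le x_i\mp\ell\ \text{ for all }i\le l\}.$$
The bound $\mathcal Y\le n^\gamma$ holds at all times, so $\Theta\preceq1$. By (13), $\mathbb EF$ changes by $o(1)$ between times $0$ and $1$.

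Since $\ell=o(n^{-4/3})$ and the limit law has a continuous distribution function, Lemma 2.2(c) holds at time $1$ for $\sigma_{i+1}-e_+/d$. Equation (2) and the identity $e_+^2=D\kappa^2$ turn this into the stated limit.

Finally, Lemma 2.1 shows that $\sigma_2$ is w.h.p. within $n^{-1/2}$ of its median. Hence $c^2n^2\lambda_2\to(1+c)^2$ almost surely. ∎

### 5.2. The largest eigenvalue

*Proof of Theorem 1.2(i).* Take $s=1$, and consider the traceless matrices $a_1=N\Omega_2$ and $a_2=N^T\Omega_1$. (The matrix $a_1$ measures the non-unitality of $\Phi$; its spectrum is the subject of [25].) Put $A=\|a_1\|_{\rm HS}^2+\|a_2\|_{\rm HS}^2$. The perturbation series for a simple eigenvalue gives, when $\|N\|\le C_0$,
$$\sigma_1^2=\theta^2+A+\theta^{-1}p_3(N)+\theta^{-2}p_4(N)+O(n^{-3/2}).$$
Here $p_3,p_4$ are polynomials which are uniformly bounded and Lipschitz on this operator norm ball. By Lemma 2.1, each of $\|a_j\|_{\rm HS}^2$, $p_3$ and $p_4$ differs from its mean by $\prec1/n$. Unitary invariance gives $\mathbb EA=(n^2+k^2-2)D/(D^2-1)$. With (2), this proves the expansion of $\lambda_1$. It also reduces the central limit theorem to one for $A$.

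We need two more bounds, which hold w.h.p. for all traceless unit $u\in\mathcal H_n$ and $v\in\mathcal H_k$:
$$\|a_j\|\le Cn^{-1/2},\qquad\|V^*(u\otimes1)V\|_{\rm HS}+\|V^*(1\otimes v)V\|_{\rm HS}\le Cn^{-1/2}.\tag{15}$$
For the first, apply Lemma 2.1 to $\langle xx^*,N\Omega_2\rangle$, with $r=Cn^{-1/2}$ and a net of size $e^{O(n)}$. For the second, fix a unit $w\in\mathcal H_d$. The function $\operatorname{Tr}(wV^*(u\otimes1)V)$ has second moment $O(n^{-3})$. It is $Cn^{-1/2}$-Lipschitz on $\mathcal G$, because $\|(u\otimes1)Vw\|_{\rm HS}^2\le C/n$ there. Concentration and nets of size $e^{O(n^2)}$ then apply as in Lemma 2.1. The other tensor factor is treated in the same way.

Let $(e_i)$ be an orthonormal basis of the span of the traceless matrices $u\otimes1$ and $1\otimes v$. The projection of $P$ on this span is
$$B=\sqrt{t(1-t)}\,(a_1\otimes\Omega_2+\Omega_1\otimes a_2).$$
Put $W=\|B\|_{\rm HS}^2=t(1-t)A$. Apply (8) to $\varphi=\operatorname{Tr}(Pe_i)f(W)$, pair with $e_i$, and sum over $i$:
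$$D\,\mathbb E[Wf(W)]=\mathbb E[Jf(W)]+2\,\mathbb E\big[\operatorname{Tr}((1-P)BPB)f'(W)\big].\tag{16}$$
In this identity,
$$J=\sum_i\operatorname{Tr}((1-P)e_iPe_i)=\text{const}-k^{-1}\|\operatorname{Tr}_nP\|_{\rm HS}^2-n^{-1}\|\operatorname{Tr}_kP\|_{\rm HS}^2,$$
so $J-\mathbb EJ\prec t/n$. Moreover,
$$\operatorname{Tr}((1-P)BPB)=tW+\operatorname{Tr}((P-t)B^2)-\|V^*BV\|_{\rm HS}^2.$$
By (15), $B^2$ is a sum of three simple tensors of Hilbert–Schmidt norm $O(t/n)$. Since $\|N\|\le C_0$, the middle term is $O(t^{3/2}/n)$. The last term is $O(t/n^2)$, again by (15). The whole expression is thus $(1+o(1))\,t\,\mathbb EW$ w.h.p.

Put $\widehat W=(W-\mathbb EW)/\sqrt{2t\,\mathbb EW/D}$. Equation (16) now gives $\mathbb E[\widehat Wf(\widehat W)-f'(\widehat W)]\to0$ for every bounded $f$ with bounded continuous derivative. By Stein's lemma, $\widehat W$ is asymptotically standard Gaussian. The corresponding variance for $A$ is asymptotic to $2\,\mathbb EA/D\sim2(n^{-2}+k^{-2})$, and (2) completes the proof. ∎

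### 5.3. The von Neumann entropy

Let $\eta_*=\max(e_-/4,\,n^{-1/2+2\gamma})$ and $\omega=\mathfrak m_1\mathfrak m_2$. The Marchenko–Pastur equations give $z^2=q+q^{-1}+\omega+\omega^{-1}$, with $|\omega|<1$.

**Lemma 5.2.** *At time $1$, for $\eta_*\le|z|\le C$ and $y\ge n^{-\gamma}|z|$,*
$$\mathbb E\operatorname{Tr}G-D(\mathfrak m_1+\mathfrak m_2)-\frac Dd\,\partial_z\omega^2\preceq\frac{\sqrt n}y.$$

*Proof.* We work in the slightly larger region obtained by changing the constraints by constant factors. There $y\ge n^{-1/2}$, and the $\mathfrak m_j$ are bounded by (3) and (5).

Consider first the centered matrix $R(\Gamma)$. Integration by parts and the Gaussian Poincaré inequality give
$$\mathbb E[m_1(z+m_2)]=-n/k+O(n^{-2}y^{-2}),\qquad\operatorname{Var}m_j=O(n^{-4}y^{-4}).$$
Put $\zeta=z+\mathbb E(m_1+m_2)$ and $\zeta_0=z+\mathfrak m_1+\mathfrak m_2$. By (3), $\zeta^2=\zeta_0^2+O(n^{-2}y^{-2})$. Both numbers lie in the upper half-plane. Moreover $\operatorname{Im}\zeta_0\ge y/(C|z|)$. This is immediate for $|z|\ge1/16$, and otherwise holds because the density given by (5) is bounded below on $[8|z|,16|z|]$.

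Hence $\zeta-\zeta_0\preceq n^{-2}y^{-2}$. The rank-one part of $M$ changes $\operatorname{Tr}G$ by $O(1/y)$. So at time $0$,
$$\mathbb E\operatorname{Tr}G-D(\mathfrak m_1+\mathfrak m_2)\preceq\sqrt n/y.$$

If $z$ satisfies (B) at all times, then (12) and Lemma 3.3 give $m_j-\mathfrak m_j\preceq n^{-1/2}$ at all times. In particular, $Y(z)\le Cn^2$ w.h.p. Condition (B) is trivial for $y\ge n^{-\gamma}$. Lowering $y$ by factors $n^{-\gamma}$, as in Proposition 5.1, proves it throughout the region.

Thus $\mathbb E(m_1m_2)^2-\omega^2\preceq n^{-1/2}$ there. Cauchy's estimate on discs of radius $y/2$ gives
$$\mathbb E\mathcal M-\frac{2sD}d\,\partial_z\omega^2\preceq\frac{\sqrt n}y.$$
It remains to integrate Proposition 4.5 over $s$. ∎

*Proof of Theorem 1.2(iii).* Let $\mu$ be the measure on $[e_-,e_+]$ with density $\frac D\pi\operatorname{Im}(\mathfrak m_1+\mathfrak m_2)$. Its mass is $\min(n,k)^2$, and its density is $O(n^2)$. Define
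$$\mathcal L(f)=\int f\,d\mu+\frac{2D}{\pi d}\int_0^\pi f\Big(\sqrt{q+q^{-1}+2\cos\vartheta}\Big)\cos2\vartheta\,d\vartheta.$$
The second term is the Stieltjes inversion of $\frac Dd\partial_z\omega^2$ on the positive axis, since $\omega=e^{-i\vartheta}$ on $[e_-,e_+]$.

Let $\varphi$ be supported in $[\eta,4\eta]$, where $\eta_*\le\eta\le C_0$, and suppose that $|\varphi^{(p)}|\le C_p\eta^{-p}$. It has an almost analytic extension supported in $|y|\le\eta$, with $|\bar\partial\tilde\varphi|\le C_p\eta^{-1}(|y|/\eta)^p$. For large $p$, the strip $|y|\le5n^{-\gamma}\eta$ is negligible in the Helffer–Sjöstrand formula. Lemma 5.2 therefore gives
$$\mathbb E\sum_i\varphi(\sigma_i)-\mathcal L(\varphi)\preceq\sqrt n.\tag{17}$$

Let $f(x)=x^2\log x^2$. Let $\chi$, with $0\le\chi\le1$, be a sum of $O(\log n)$ such functions, equal to $1$ on $[2\eta_*,C_0]$. Then (17) holds for $\chi$ and for $f\chi$. Since $\mathcal L(1)$ is the number of singular values, (17) also holds for $1-\chi$.

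If $\eta_*=e_-/4$, then $1-\chi$ vanishes on $[e_-,e_+]$. Otherwise, $|\mathcal L(1-\chi)|\le Cn^2\eta_*$ and $|f|\preceq n^{-1}$ on $[0,2\eta_*]$. In both cases, $f(1-\chi)$ contributes $\preceq\sqrt n$ to $\mathcal L$ and to the expected sum over $i\ge2$. Hence
$$\mathbb E\sum_{i\ge2}f(\sigma_i)-\mathcal L(f)\preceq\sqrt n.$$

Cut $f$ off smoothly above $C_0$. The sum over all singular values is then $Cn$-Lipschitz in $M$ for the Hilbert–Schmidt norm, and so $Cn^{3/2}$-Lipschitz in $V$. By concentration on $\mathcal U(D)$, it differs from its mean by $\prec\sqrt n$.

We now evaluate $\mathcal L(f)$. The Marchenko–Pastur entropy integral [7, equation (9)] gives $\int f\,d\mu=D(q^2/2-\log q)$. For $j\ge1$, the $j$th Fourier coefficient of $\log(q+q^{-1}+2\cos\vartheta)$ is $(-1)^{j+1}q^j/j$. The second term of $\mathcal L(f)$ is therefore
$$\frac{2D}d\Big(q-(q+q^{-1})\frac{q^2}2+\frac{q^3}3\Big)=\frac Dd\Big(q-\frac{q^3}3\Big).$$

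Finally, (2) gives
$$\operatorname{Ent}(Z)=-\lambda_1\log\lambda_1+(1-\lambda_1)\log\frac D{1-t}-\frac{1-t}D\sum_{i\ge2}f(\sigma_i).$$
Insert $\lambda_1=t+O(n^{-2})$, the value of $\mathcal L(f)$, and the identity $Dq=\min(n,k)^2$. This gives the stated formula with error $O(n^{-3/2+C\gamma})$. Since $\gamma$ is arbitrarily small, the proof is complete. ∎
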